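# A KADEC-KLEE CRITERION FOR THE STRONG CONVERGENCE OF ADMM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Côté, Psaromiligkos, and Gross derived the alternating direction method of multipliers (ADMM) from a generalized Douglas-Rachford algorithm. They proved that its primal iterates converge in norm when the subproblems are strongly convex and the constraint takes values in a finite-dimensional space. For convex problems in Hilbert spaces that have a solution and a Lagrange multiplier, we replace these two hypotheses by one weaker property, of Kadec-Klee type. We then show that the property is necessary for norm convergence to be stable. Whenever it fails, an arbitrarily small convex perturbation, together with arbitrarily small subproblem errors, destroys norm convergence. No errors are needed if the subproblems are strongly convex. As a consequence, we characterize the objective terms whose iterates converge in norm whatever the other term may be.

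*Index Terms*— ADMM, Douglas-Rachford, strong convergence, Kadec-Klee property

## 1. INTRODUCTION

ADMM and the Douglas-Rachford algorithm (DR) minimize a sum of two convex functions by handling the functions in turn. In signal recovery, the unknown is often a function, a sequence, or an operator. Weak convergence is then a poor guarantee, since weakly convergent iterates can keep a fixed distance from their limit forever.

Côté, Psaromiligkos, and Gross [1] gave a relaxed, inexact version of DR for linearly constrained problems, from which ADMM follows. Their main result [1, Th. 8] yields strong convergence of the primal iterates, provided that both subproblems are strongly convex and the constraint space is finite dimensional. In this paper, we find the condition that should stand in place of these two hypotheses. We prove that it is sufficient and that, for convergence to withstand small perturbations, it is also necessary.

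### 1.1. Related work and contributions

The weak theory is well developed. Convergence of the governing sequence of DR goes back to Lions and Mercier [2] and, with relaxation and errors, to Eckstein and Bertsekas [3]. Svaiter proved that the proximal points converge weakly [4], and Davis and Yin studied the objective values [5]. For ADMM in Hilbert spaces, see [6, 7]. Subproblems that are not strongly convex are treated in [8, 9].

For strong convergence, the standard sufficient conditions are uniform convexity [10, 11] and symmetry [12]. Some condition is needed. Counterexamples were found by Güler for the proximal point method [13], by Hundal for alternating projections [14], and by Bùi and Combettes for DR [15]. Bùi, Luo, and Wang recently gave one for DR with two normal cones [16]. Each of these is a specially built instance, and we know of no earlier condition shown to separate the good cases from the bad.

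Our condition combines two classical ideas: the Kadec property of a convex function, used by Borwein and Lewis [17], and the minimizing sequences of Levitin and Polyak [18]. It is a close relative of demiregularity, which gives strong convergence of forward-backward methods [19]. The sufficiency proof is short and builds on [1, 4, 5]. Most of the novelty lies in the converse, where we borrow from Hundal the idea of traveling along an orthonormal sequence by many small projections.

For problems with a solution and a multiplier, we obtain the following results:

- The primal iterates converge strongly under the Kadec-Klee property alone. The spaces are arbitrary, and the subproblems need not have minimizers. This is Theorem 8, which contains [1, Th. 8].
- Every problem without the property loses strong convergence under arbitrarily small perturbations and errors. See Theorem 9.
- We characterize the terms whose iterates converge strongly against every second term (Corollary 10). When the term's subproblem is strongly convex, we do the same for the multipliers and the governing sequence (Theorem 12).
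- Strong convergence can fail, with no perturbation and no errors, in the signal recovery example of [1]. See Proposition 11.

Perturbations cannot be left out of Theorem 9. For the sum of two zero functions in infinite dimensions, the property fails, yet the exact iterates are constant.

### 1.2. Some notation

Throughout, $\mathcal F$, $\mathcal G$, and $\mathcal H$ are real Hilbert spaces. The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence. As in [10], $\Gamma_0$ stands for the proper lower semicontinuous convex functions and $\mathcal B$ for the bounded linear operators. A star on a function denotes its conjugate, and a star on an operator denotes its adjoint.

## 2. PROBLEMS

Given $f\in\Gamma_0(\mathcal F)$, $g\in\Gamma_0(\mathcal G)$, $A\in\mathcal B(\mathcal F,\mathcal H)$, $B\in\mathcal B(\mathcal G,\mathcal H)$, and $d,e\in\mathcal H$, the problem studied in [1] is

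$$\min_{y,z}\ f(y)+g(z)\quad\text{s.t.}\quad Ay+Bz=c=d+e. \tag{1}$$

It is assumed there that a solution exists, that

$$f+\|A\cdot\|^2\ \text{ and }\ g+\|B\cdot\|^2\ \text{ are strongly convex}, \tag{2}$$

and that

$$\operatorname{cone}(A\operatorname{dom}f+B\operatorname{dom}g-c)\ \text{ is a closed subspace}. \tag{3}$$

### 2.1. A problem without strong convexity

Under (3), the subdifferential sum rule [10, Th. 16.47] provides each solution with a multiplier. We keep only this consequence.

**Problem 1.** *Solve (1), given that some feasible pair $(y^\circ,z^\circ)$ and some $u^\circ\in\mathcal H$ satisfy*

$$-A^*u^\circ\in\partial f(y^\circ)\quad\text{and}\quad -B^*u^\circ\in\partial g(z^\circ).$$

The optimal value is $\mu=f(y^\circ)+g(z^\circ)$. We call a sequence $(y_k,z_k)$ *optimizing* if

$$Ay_k+Bz_k\to c\quad\text{and}\quad f(y_k)+g(z_k)\to\mu.$$

By lower semicontinuity, a weak limit of such a sequence is a solution.

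**Definition 2.** *Problem 1 has the* Kadec-Klee property *if every optimizing sequence for which $(Ay_k)$ converges weakly is strongly convergent.*

*We call $(f,A)$ a* Kadec-Klee pair *if, for each $u\in\mathcal H$ such that $f+\langle u,A\cdot\rangle$ attains its minimum, every minimizing sequence $(y_k)$ of this function for which $(Ay_k)$ converges weakly is strongly convergent.*

The two notions are linked by the nonnegative functions

$$\varphi(y)=f(y)-f(y^\circ)+\langle u^\circ,A(y-y^\circ)\rangle,\qquad \psi(z)=g(z)-g(z^\circ)+\langle u^\circ,B(z-z^\circ)\rangle,$$

which satisfy

$$\varphi(y)+\psi(z)=f(y)+g(z)-\mu+\langle u^\circ,Ay+Bz-c\rangle. \tag{4}$$

Both tend to zero along an optimizing sequence. Both also vanish at every solution, so $u^\circ$ is a multiplier for every solution.

We say that $f_0\in\Gamma_0$ is a *Kadec function* if $y_k\rightharpoonup y$ and $f_0(y_k)\to f_0(y)<+\infty$ imply $y_k\to y$. In that case, $(f_0,\mathrm{Id})$ is a Kadec-Klee pair.

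**Proposition 3.** *Problem 1 has the Kadec-Klee property in each of these cases:*

1) *$(f,A)$ and $(g,B)$ are Kadec-Klee pairs.*
2) *Condition (2) holds, and $A$ or $B$ is compact, as when $\mathcal H$ is finite dimensional.*
3) *Condition (2) holds, and $f$ or $g$ is the sum of a Kadec function and a function in $\Gamma_0$.*

*Moreover, under (2), an optimizing sequence converges weakly if $(Ay_k)$ does, and strongly if $(Ay_k)$ does.*

*Proof.* Case 1) follows from (4). Now assume (2). The midpoint inequality for the strongly convex function $\varphi+\|A\cdot\|^2$, together with $\varphi\ge0$, gives a $\sigma>0$ such that

$$\sigma\|y-y'\|^2\le\varphi(y)+\varphi(y')+\|A(y-y')\|^2\quad\text{for all }y,y'. \tag{5}$$

Take an optimizing sequence. If $(Ay_k)$ is Cauchy, then so is $(y_k)$ by (5). If $(Ay_k)$ converges weakly, then $(y_k)$ is bounded. Its weak cluster points are zeros of $\varphi$ with a common image, so they coincide by (5). The same reasoning applies to $(z_k)$, which proves the last assertion.

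In cases 2) and 3), it thus suffices to show that $(Ay_k)$ or $(Bz_k)$ converges strongly, knowing that $(y_k,z_k)\rightharpoonup(y,z)$. This is clear in case 2). In case 3), suppose that the hypothesis bears on $f$. Since $\varphi(y_k)\to0=\varphi(y)$, we have $f(y_k)\to f(y)$. Both summands of $f$ are weakly lower semicontinuous, so each converges to its value at $y$. Hence $y_k\to y$. □

Case 2) covers the setting of [1, Th. 8 (c)]. Case 1) does not require (2). For instance, $(\|\cdot\|^4,A)$ is a Kadec-Klee pair for every $A$. Case 3) covers functions that are uniformly convex on bounded sets, as well as several regularizers that are not even strictly convex.

**Example 4.** The $\ell^1$ norm is a Kadec function on $\ell^2$ by Scheffé's lemma. (For iterative thresholding with a quadratic data term, strong convergence is classical [20].) The nuclear norm is a Kadec function on the Hilbert-Schmidt operators [21].

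Next, consider the total variation TV on $L^2(\Omega)$, where $\Omega\subset\mathbb R^D$ is a bounded Lipschitz domain. For $D\le2$, it is a Kadec function. This is known (compare [22]), and we recall why. If $y_k\rightharpoonup y$ and $\mathrm{TV}(y_k)\to\mathrm{TV}(y)<+\infty$, then $y_k\to y$ in $L^1$ by compact embedding. The truncations to $[-M,M]$ therefore satisfy $y_k^M\to y^M$ in $L^2$. The coarea formula and lower semicontinuity give

$$\limsup_k\mathrm{TV}(y_k-y_k^M)\le\mathrm{TV}(y)-\mathrm{TV}(y^M).$$

The right side vanishes as $M\to\infty$, and $BV(\Omega)$ embeds continuously in $L^2(\Omega)$, so $y_k\to y$.

For $D\ge3$, concentrating a smooth bump while preserving its $L^2$ norm gives a weakly null sequence whose variation tends to zero. Thus $(\mathrm{TV},\mathrm{Id})$ is a Kadec-Klee pair exactly when $D\le2$.

## 3. APPROXIMATE PROXIMITY

Without (2), generalized proximal points may not exist. For $\gamma>0$ and $\delta\ge0$, we therefore define

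$$\operatorname{prox}^{A,\delta}_{\gamma f}x=\Big\{y:\ \gamma f(y)+\tfrac12\|Ay-x\|^2\le\inf\big(\gamma f+\tfrac12\|A\cdot-x\|^2\big)+\tfrac12\delta^2\Big\}.$$

Under (2), the choice $\delta=0$ gives the operator of [1].

Following [1, 23], we move the problem to $\mathcal H$. Let $F$ and $G$ be the lower semicontinuous hulls of the infimal postcompositions

$$q\mapsto\inf\{f(y):Ay-d=q\}\quad\text{and}\quad p\mapsto\inf\{g(z):e-Bz=p\}.$$

With $p^\circ=Ay^\circ-d$, the nonnegativity of $\varphi$ and $\psi$ yields

$$F\ge f(y^\circ)-\langle u^\circ,\cdot-p^\circ\rangle\quad\text{and}\quad G\ge g(z^\circ)+\langle u^\circ,\cdot-p^\circ\rangle, \tag{6}$$

with equality at $p^\circ$. Thus $F,G\in\Gamma_0(\mathcal H)$, the minimum of $F+G$ is $\mu$, and $(p^\circ,u^\circ)$ belongs to

$$Z=\{(p,u):\ u\in\partial G(p),\ -u\in\partial F(p)\}.$$

**Lemma 5.** *Let $s\in\mathcal H$ and $q=\operatorname{prox}_{\gamma F}s$. The infimum defining $\operatorname{prox}^{A,\delta}_{\gamma f}(s+d)$ equals $\gamma F(q)+\frac12\|q-s\|^2$, which is finite and continuous in $s$. Every $y$ in this set satisfies*

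$$\|Ay-d-q\|\le\delta\quad\text{and}\quad\gamma|f(y)-F(q)|\le\delta\|q-s\|+\delta^2.$$

*The same holds with $(g,G,-B,-e)$ in place of $(f,F,A,d)$.*

*Proof.* Taking the lower semicontinuous hull preserves infima and commutes with adding a continuous function. This identifies the infimum as a Moreau envelope, which is continuous. Since $F(Ay-d)\le f(y)$, the point $Ay-d$ minimizes the 1-strongly convex function $\gamma F+\frac12\|\cdot-s\|^2$ to within $\delta^2/2$. The first estimate follows. The numbers $\frac12\|Ay-d-s\|^2$ and $\frac12\|q-s\|^2$ then differ by at most $\delta\|q-s\|+\delta^2/2$, which gives the second. □

For $P,Q\in\Gamma_0(\mathcal H)$, define the DR residual

$$r_{P,Q}(x)=\operatorname{prox}_P(2\operatorname{prox}_Qx-x)-\operatorname{prox}_Qx.$$

The map $\mathrm{Id}+2r_{P,Q}=(2\operatorname{prox}_P-\mathrm{Id})(2\operatorname{prox}_Q-\mathrm{Id})$ is nonexpansive. Hence so is $\mathrm{Id}+\lambda r_{P,Q}$ for $\lambda\in(0,2)$.

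The zeros of $r_{\gamma F,\gamma G}$ are the points $p+\gamma u$ with $(p,u)\in Z$. Any of them can be moved to the origin. Indeed, the functions

$$P=\gamma\big(F(p+\cdot)-F(p)+\langle u,\cdot\rangle\big),\qquad Q=\gamma\big(G(p+\cdot)-G(p)-\langle u,\cdot\rangle\big) \tag{7}$$

are nonnegative, vanish at $0$, and satisfy

$$\operatorname{prox}_{\gamma G}(p+\gamma u+x)=p+\operatorname{prox}_Qx,\qquad r_{\gamma F,\gamma G}(p+\gamma u+x)=r_{P,Q}(x). \tag{8}$$

### 3.1. Steering DR along a polygon

Fix $(\lambda_n)$ in $(0,2)$ with $\sum\lambda_n=+\infty$. The *defect* of a sequence $(x_n)$ for $(P,Q)$ is

$$\sum_n\|x_{n+1}-x_n-\lambda_nr_{P,Q}(x_n)\|.$$

By nonexpansiveness, the distance between two sequences with the same first term never exceeds the sum of their defects. To make DR follow a path, it therefore suffices to exhibit one sequence of small defect that follows it. We use a polygonal version of Hundal's path [14].

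**Lemma 6.** *Let $(\xi_k)_{k\in\mathbb N}$ be orthonormal, and let $\rho\in(0,1]$. There are unit vectors $\nu_j$, lengths $\ell_j>0$, and vertices $\zeta_j=\zeta_{j+1}+\ell_j\nu_j$ such that the segments*

$$m_j(t)=\zeta_{j+1}+t\nu_j,\qquad 0\le t\le\ell_j,$$

*have these properties:*

1) *They fall into consecutive finite blocks. Block $k$ lies in the convex cone generated by $\xi_k$ and $\xi_{k+1}$ and has length at most $1$.*
2) *$\rho/3\le\|m_j(t)\|\le\rho/2$.*
3) *$\langle\nu_j,m_j(t)\rangle=t$, and $\langle\nu_i,m_j(t)\rangle\le0$ for $i<j$.*

*The lengths and the block sizes do not depend on the choice of $(\xi_k)$.*

*Proof.* Start from $\zeta_0=\rho\xi_0/2$. In block $k$, divide the right angle from $\xi_k$ to $\xi_{k+1}$ into $N_k=2^{k+3}$ equal parts. Obtain each vertex by projecting the preceding one onto the next ray. Then $\nu_j\perp\zeta_{j+1}$, and the block has length at most $\rho\pi/4$. Property 2) follows from

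$$\prod_k\cos^{N_k}\frac{\pi}{2N_k}\ge1-\sum_k\frac{\pi^2}{8N_k}>\frac23.$$

If segment $i$ lies in block $k$ and ends at the angle $\alpha\in(0,\pi/2]$, then $\nu_i=\sin\alpha\,\xi_k-\cos\alpha\,\xi_{k+1}$. Later points of that block have angle at least $\alpha$. Points of later blocks have no $\xi_k$ component and a nonnegative $\xi_{k+1}$ component. This gives 3). □

If $j_n\to\infty$, then $m_{j_n}(t_n)\rightharpoonup0$, and consequently

$$\sup_n\|p_n-m_{j_n}(t_n)\|<\rho/6\ \implies\ (p_n)\text{ has no strong cluster point}. \tag{9}$$

Such a point would have norm below $\rho/6$ by weak lower semicontinuity, and above $\rho/6$ by 2).

The next lemma shows that a small added function can drive DR along the polygon whenever the two given functions are nearly minimal in infinitely many common directions.

**Lemma 7.** *Let $P,Q\in\Gamma_0(\mathcal H)$ be nonnegative and vanish at $0$. Suppose that there are sequences with*

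$$q_k\rightharpoonup0,\qquad q_k\not\to0,\qquad p_k-q_k\to0,\qquad P(q_k)+Q(p_k)\to0.$$

*For every sufficiently small $\varepsilon>0$, there are an $\varepsilon$-Lipschitz convex function $h\ge0$ with $h(0)=0$ and a point $x_0$ with the following property. If $(x_n)$ starts at $x_0$ and has defect at most $\varepsilon$ for $(P,Q+h)$, then $(\operatorname{prox}_{Q+h}x_n)$ has no strong cluster point.*

*Proof.* Passing to a subsequence and scaling both sequences toward $0$, we may assume that $\|q_k\|\to\rho\in(0,1]$. Let $\varepsilon\le\rho/60$. We fix a timetable first and choose the orthonormal sequence afterward.

*The timetable.* With the lengths from Lemma 6, let $\varepsilon_0=\min\{\varepsilon,\ell_0\}$ and $\varepsilon_{j+1}=\min\{\varepsilon_j^2,\ell_{j+1}\}$. Then $\sum\varepsilon_j\le2\varepsilon$. Set $(j_0,t_0)=(0,\ell_0)$. Given $(j_n,t_n)=(j,t)$, set

$$(j_{n+1},t_{n+1})=\begin{cases}(j,\ t-\lambda_n\varepsilon_j)&\text{if }t-\lambda_n\varepsilon_j\ge\varepsilon_j,\\(j+1,\ \ell_{j+1})&\text{otherwise.}\end{cases}$$

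We always have $\varepsilon_{j_n}\le t_n\le\ell_{j_n}$, and $j_n\to\infty$ because $\sum\lambda_n=+\infty$. Let $k_n$ be the block containing segment $j_n$. Each block occurs only finitely often, so there is a nonincreasing sequence $(\eta_k)$ in $(0,1]$ with

$$24\sum_n\sqrt{\eta_{k_n}}\le\varepsilon. \tag{10}$$

*The directions.* The projections of $q_k$ onto any fixed finite-dimensional subspace tend to zero. The Gram-Schmidt process therefore provides a further subsequence and an orthonormal sequence $(\xi_k)$ for which

$$\max\big\{\|q_k-\rho\xi_k\|,\ \|p_k-\rho\xi_k\|,\ P(q_k),\ Q(p_k)\big\}\le\eta_k.$$

Build the polygon on $(\xi_k)$. A point $m$ of block $k$ is a convex combination of $0$, $\rho\xi_k$, and $\rho\xi_{k+1}$. The same combination of $0$, $q_k$, and $q_{k+1}$ lies within $\eta_k$ of $m$, and $P\le\eta_k$ there. The analogous statement holds for $Q$.

*The function.* Define

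$$h(x)=\sup_j\varepsilon_j\langle\nu_j,x\rangle.$$

This function is convex and $\varepsilon$-Lipschitz, vanishes at $0$, and is nonnegative because $\varepsilon_j\to0$. At $m_j(t)$ with $t\ge\varepsilon_j$, the $j$th term is $\varepsilon_jt\ge\varepsilon_{j+1}$. Earlier terms are nonpositive, and later ones are at most $\varepsilon_{j+1}$. Hence $\varepsilon_j\nu_j\in\partial h(m_j(t))$. Put

$$\tilde p_n=m_{j_n}(t_n),\qquad\tilde v_n=\varepsilon_{j_n}\nu_{j_n},\qquad\tilde x_n=\tilde p_n+\tilde v_n.$$

Then $\operatorname{prox}_h\tilde x_n=\tilde p_n$, and the reflection $2\tilde p_n-\tilde x_n=m_{j_n}(t_n-\varepsilon_{j_n})$ lies on the polygon.

The vector $\tilde x_{n+1}-\tilde x_n+\lambda_n\tilde v_n$ vanishes unless step $n$ leaves a segment $j$. In that case, $|t_n-\lambda_n\varepsilon_j|\le\varepsilon_j$, so the vector has norm at most $3\varepsilon_j$. Thus

$$\sum_n\|\tilde x_{n+1}-\tilde x_n+\lambda_n\tilde v_n\|\le6\varepsilon. \tag{11}$$

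*The effect of $P$ and $Q$.* Fix $n$, and write $\eta=\eta_{k_n}$ and $p=\operatorname{prox}_{Q+h}\tilde x_n$. The function $\Theta=h+\frac12\|\cdot-\tilde x_n\|^2$ is 1-strongly convex with minimizer $\tilde p_n$. Choose $m'$ with $\|m'-\tilde p_n\|\le\eta$ and $Q(m')\le\eta$. Since $Q\ge0$ and $p$ minimizes $\Theta+Q$,

$$\tfrac12\|p-\tilde p_n\|^2\le\Theta(p)-\Theta(\tilde p_n)\le\Theta(m')+Q(m')-\Theta(\tilde p_n)\le2\varepsilon\eta+\tfrac12\eta^2+\eta.$$

In particular, $\|p-\tilde p_n\|\le3\sqrt\eta$. The same argument, with $P$ for $Q$ and $0$ for $h$, shows that $\operatorname{prox}_P$ moves $2\tilde p_n-\tilde x_n$ by at most $3\sqrt\eta$. As $\operatorname{prox}_P$ is nonexpansive,

$$\|r_{P,Q+h}(\tilde x_n)+\tilde v_n\|\le(6+3+3)\sqrt\eta.$$

By (10) and (11), the defect of $(\tilde x_n)$ is at most $7\varepsilon$.

Take $x_0=\tilde x_0$. Any sequence as in the statement satisfies $\|x_n-\tilde x_n\|\le8\varepsilon$. Therefore $\|\operatorname{prox}_{Q+h}x_n-\tilde p_n\|\le9\varepsilon<\rho/6$, and (9) applies. □

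## 4. STRONG CONVERGENCE OF GENERALIZED DR

The algorithm below is that of [1], with an optional tolerance $\delta_n$ in the subproblems.

**Theorem 8.** *Consider Problem 1. Let $\gamma>0$, $\lambda_n\in(0,2)$, $\delta_n\ge0$, $a_n\in\mathcal F$, and $b_n\in\mathcal G$ satisfy*

(i) $\sum\lambda_n(2-\lambda_n)=+\infty$;

(ii) *$\sum\lambda_n\sigma_n<+\infty$, where $\sigma_n=\delta_n+\|Aa_n\|+\|Bb_n\|$.*

*Let $x_0\in\mathcal H$, and suppose that for all $n$,*

$$\begin{aligned}z_n&\in\operatorname{prox}^{-B,\delta_n}_{\gamma g}(x_n-e)+b_n,\\y_n&\in\operatorname{prox}^{A,\delta_n}_{\gamma f}\big(2(e-Bz_n)-x_n+d\big)+a_n,\\x_{n+1}&=x_n+\lambda_n(Ay_n+Bz_n-c).\end{aligned}$$

*Then the following holds:*

(a) *$(x_n)$ converges weakly to a point $x$, and any pair $(y,z)$ produced from $x$ by one error-free step is a solution.*

*If, in addition, $\delta_n$, $a_n$, and $b_n$ tend to zero, then*

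(b) *$(y_n-a_n,z_n-b_n)$ is optimizing, and $(Ay_n)$ converges weakly;*

(c) *under (2), $(y_n,z_n)$ converges weakly to a solution;*

(d) *under the Kadec-Klee property, $(y_n,z_n)$ converges strongly to a solution.*

*Proof.* Write $r=r_{\gamma F,\gamma G}$, and let

$$p_n=\operatorname{prox}_{\gamma G}x_n,\qquad s_n=2(e-Bz_n)-x_n,\qquad q_n=\operatorname{prox}_{\gamma F}s_n.$$

Lemma 5 and the nonexpansiveness of $\operatorname{prox}_{\gamma F}$ give

$$\|e-Bz_n-p_n\|\le\sigma_n,\quad\|Ay_n-d-q_n\|\le\sigma_n,\quad\|Ay_n+Bz_n-c-r(x_n)\|\le4\sigma_n. \tag{12}$$

We use the inexact Krasnosel'skiĭ-Mann theorem [10, Prop. 5.34]. Let $T$ be nonexpansive with a fixed point, and let $x_{n+1}=x_n+t_n(Tx_n+e_n-x_n)$, where $t_n\in[0,1]$, $\sum t_n(1-t_n)=+\infty$, and $\sum t_n\|e_n\|<+\infty$. The theorem states that $Tx_n-x_n\to0$ and that $(x_n)$ converges weakly to a fixed point.

With $T=\mathrm{Id}+2r$ and $t_n=\lambda_n/2$, we obtain $r(x_n)\to0$ and $x_n\rightharpoonup x=p^*+\gamma u^*$ for some $(p^*,u^*)\in Z$. By Lemma 5, an error-free step from $x$ gives a feasible pair of value $F(p^*)+G(p^*)=\mu$. This proves (a).

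For (b), set $v_n=(x_n-p_n)/\gamma$ and $w_n=(q_n-s_n)/\gamma$, so that $v_n\in\partial G(p_n)$ and $-w_n\in\partial F(q_n)$. These four sequences are bounded. By (12), $q_n-p_n\to0$ and $w_n-v_n\to0$. The two nonnegative numbers

$$\langle p_n-p^*,v_n-u^*\rangle\quad\text{and}\quad\langle q_n-p^*,u^*-w_n\rangle \tag{13}$$

have sum $\langle p_n-q_n,v_n-u^*\rangle+\langle q_n-p^*,v_n-w_n\rangle$, so both tend to zero. They dominate, respectively, the nonnegative numbers

$$G(p_n)-G(p^*)-\langle u^*,p_n-p^*\rangle\quad\text{and}\quad F(q_n)-F(p^*)+\langle u^*,q_n-p^*\rangle.$$

Hence $F(q_n)+G(p_n)\to\mu$. By Lemma 5 and (12), the sequence $(y_n-a_n,z_n-b_n)$ is optimizing.

Let $(p,v)$ be a weak cluster point of $(p_n,v_n)$, so that $p+\gamma v=x$. For $v'\in\partial G(p')$ and $-w'\in\partial F(q')$, monotonicity gives

$$\langle p_n-p',v_n-v'\rangle+\langle q_n-q',w'-w_n\rangle\ge0.$$

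Because $\langle p_n,v_n\rangle-\langle q_n,w_n\rangle\to0$, we may pass to the limit and obtain

$$\langle p-p',v-v'\rangle+\langle p-q',w'-v\rangle\ge0.$$

The operator $\partial G\times\partial F$ is maximally monotone, so $(p,v)\in Z$. Thus $p=\operatorname{prox}_{\gamma G}x=p^*$. It follows that $(p_n,v_n)\rightharpoonup(p^*,u^*)$ and $Ay_n\rightharpoonup p^*+d$, which completes (b).

Parts (c) and (d) follow from (b), by Proposition 3 and Definition 2. □

We call a sequence generated under all the hypotheses of (b) a *run*. A run is *exact* if $\delta_n$, $a_n$, and $b_n$ are all zero. From now on, $\gamma$ and a sequence $(\lambda_n)$ satisfying (i) are arbitrary but fixed.

### 4.1. The converse

An *$\varepsilon$-perturbation* of Problem 1 replaces $g$ with $g+h\circ B$, where $h\colon\mathcal H\to[0,+\infty)$ is convex, is $\varepsilon$-Lipschitz, and vanishes at $Bz^*$ for some solution $(y^*,z^*)$. The choice $h=0$ is allowed.

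Such a perturbation preserves that solution, the multiplier $u^\circ$, and the optimal value. It also preserves each of (2) and (3). By (4), an optimizing sequence of the perturbed problem is optimizing for the original one. So if Problem 1 has the Kadec-Klee property, then $(y_n,z_n)$ converges strongly in every run of every perturbation. The next theorem shows that no other problem is stable in this way.

**Theorem 9.** *Suppose that Problem 1 lacks the Kadec-Klee property. Let $\varepsilon>0$, and let $(\bar\delta_n)$ be any positive sequence. Then some $\varepsilon$-perturbation has a run, with $a_n=0$, $b_n=0$, and $\delta_n\le\bar\delta_n$, in which $(y_n,z_n)$ does not converge strongly. If (2) holds, the run can be taken exact.*

*Proof.* We may assume that $\sum\bar\delta_n<+\infty$. Let $(y'_k,z'_k)$ be an optimizing sequence that is not strongly convergent and satisfies $Ay'_k-d\rightharpoonup p$. Then $e-Bz'_k\rightharpoonup p$ as well.

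Since $\varphi(y'_k)\to0$ and $\psi(z'_k)\to0$, the values $f(y'_k)$ and $g(z'_k)$ tend to the values at $p$ of the affine minorants in (6). By weak lower semicontinuity, these minorants touch $F$ and $G$ at $p$. Therefore

$$(p,u^\circ)\in Z,\qquad f(y'_k)\to F(p),\qquad g(z'_k)\to G(p). \tag{14}$$

Put $\bar x=p+\gamma u^\circ$. There are two cases.

*Case 1: the sequence can be chosen so that $(Ay'_k)$ converges strongly.* Proposition 3 excludes this case under (2). We take $h=0$ and $\delta_n=\bar\delta_n$.

By (14) and the continuity in Lemma 5, for each $n$ there are $K_n$ and $\varrho_n>0$ such that

$$z'_k\in\operatorname{prox}^{-B,\delta_n}_{\gamma g}(x-e)\quad\text{and}\quad y'_k\in\operatorname{prox}^{A,\delta_n}_{\gamma f}\big(2(e-Bz'_k)-x+d\big)$$

whenever $k\ge K_n$ and $\|x-\bar x\|\le\varrho_n$. We may take $(\varrho_n)$ nonincreasing, and $K_n$ so large that $\|Ay'_k+Bz'_k-c\|\le2^{-n-2}\varrho_n$ for $k\ge K_n$.

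The sequence $(y'_k,z'_k)$ is not Cauchy. Choosing indices two at a time, we find $k_n\ge K_n$ such that $(y_n,z_n)=(y'_{k_n},z'_{k_n})$ is not Cauchy either. Define

$$x_n=\bar x-\sum_{i\ge n}\lambda_i(Ay_i+Bz_i-c).$$

Then $\|x_n-\bar x\|\le\varrho_n$, and we have the required run.

*Case 2: every optimizing sequence whose image under $A$ converges strongly is strongly convergent.* By the definition of $F$ and $G$, some optimizing sequence has an image converging strongly to $p+d$. Its limit is a solution $(y^*,z^*)$ with $e-Bz^*=p$.

Define $P$ and $Q$ by (7) at $(p,u^\circ)$. By (14), the vectors

$$q_k=Ay'_k-d-p\quad\text{and}\quad p_k=e-Bz'_k-p$$

satisfy the hypotheses of Lemma 7. Apply the lemma with a sufficiently small $\varepsilon'\le\gamma\varepsilon$ to obtain a function $h_0$ and a point $x'_0$. Let $h=h_0(Bz^*-\cdot)/\gamma$. This gives an $\varepsilon$-perturbation, whose effect in (7) is to replace $Q$ with $Q+h_0$.

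Start the algorithm at $\bar x+x'_0$, with $a_n=0$, $b_n=0$, and positive $\delta_n\le\bar\delta_n$ such that $4\sum\lambda_n\delta_n\le\varepsilon'$. Under (2), take $\delta_n=0$ instead. In either case, all the steps exist. By (8) and (12), the sequence $(x_n-\bar x)$ has defect at most $\varepsilon'$ for $(P,Q+h_0)$. Lemma 7, (8), and (12) now show that $(Bz_n)$ has no strong cluster point. Neither, then, does $(z_n)$. □

When only one term of the objective is prescribed, the criterion can be stated without perturbations.

**Corollary 10.** *Fix $f$ and $A$. The sequence $(y_n)$ converges strongly in every run of every instance of Problem 1 with these data if and only if $(f,A)$ is a Kadec-Klee pair.*

*If $(f,A)$ is not such a pair and $f+\|A\cdot\|^2$ is strongly convex, then failure occurs in an exact run with $B=-\mathrm{Id}$ and $g$ Lipschitz, so that (2) and (3) both hold.*

*Proof.* By Theorem 8 (b) and (4), the sequence $(y_n-a_n)$ minimizes $f+\langle u^\circ,A\cdot\rangle$ and has a weakly convergent image. This proves sufficiency.

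Conversely, suppose that $u$ and $(y'_k)$ violate Definition 2. Take $\mathcal G=\mathcal H$, $B=-\mathrm{Id}$, $d=e=0$, and $g=\langle u,\cdot\rangle$. This is an instance of Problem 1 with multiplier $u$. The sequence $(y'_k,Ay'_k)$ shows that it lacks the Kadec-Klee property, so Theorem 9 applies. In the resulting run, $Ay_n-z_n\to0$, so $(y_n)$ cannot converge strongly. □

By Example 4, with $A=\mathrm{Id}$, the $\ell^1$ norm and the nuclear norm ensure strong convergence of $(y_n)$ in every instance of Problem 1. Total variation does so in one and two dimensions, but not in three or more.

### 4.2. Signal recovery

The example in [1] pairs a least-squares term with an $L^1$ penalty on a space of functions. Here, failure needs no added function, because the kink of the penalty can imitate $h$.

**Proposition 11.** *Let $\mathcal F=\mathcal G=\mathcal H=L^2(0,1)$, $A=-B=\mathrm{Id}$, $d=e=0$, $\gamma=1$, and $g=\|\cdot\|_{L^1}$. There is a function $f=\|\Phi\cdot-v\|^2$, with $\Phi$ a Hilbert-Schmidt operator, for which (1) has a solution and some exact run has no strongly convergent subsequence of $(z_n)$.*

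*Proof.* Let $\varepsilon>0$ be small. All constants in $O(\varepsilon)$ below are absolute. Let $\xi_k$ and $\chi_j$ be the $L^2$-normalized characteristic functions of pairwise disjoint subintervals of $(0,\frac12)$, with $\int\xi_k\le\varepsilon2^{-k}$. Build the polygon of Lemma 6 on $(\xi_k)$ with $\rho=1$. Put

$$\theta_j=\nu_j+2^j\varepsilon^{-1}\chi_j,\qquad f(y)=\tfrac12\Big(\int y-\tfrac32\Big)^2+\tfrac12\sum_j\kappa_j\langle\theta_j,y\rangle^2.$$

We choose the weights $\kappa_j>0$ along with a timetable. Segment $j$ is entered at a time $n_j$ with $t=\ell_j$, where $n_0=0$. At that time, choose $\kappa_j$ so that

$$\kappa_j(1+n_j)\big(\|\theta_j\|^2+\|\theta_j\|_{L^\infty}\big)\le\varepsilon2^{-j}, \tag{15}$$

and set $\kappa'_j=\kappa_j/(1+\kappa_j)$. Step $n$ replaces $t$ with $t^+=(1-\lambda_n\kappa'_j)t$, unless $t^+\le\varepsilon2^{-j}\ell_j$, in which case it enters segment $j+1$. Each segment is left in finite time, since $\sum\lambda_n=+\infty$.

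By (15), $f$ has the stated form. The characteristic function $y^*$ of $(\frac12,1)$ is a solution, because $-\nabla f(y^*)=1\in\partial g(y^*)$.

Lift the polygon to

$$Y_j(t)=m_j(t)-\varepsilon\sum_{i<j}2^{-i}\langle\nu_i,m_j(t)\rangle\chi_i+sy^*,$$

where the scalar $s=1+O(\varepsilon)$ is determined by $\int Y_j(t)=\frac12$. By Lemma 6, $Y_j(t)$ is nonnegative and vanishes on the support of $\chi_j$, and $Y_j(0)=Y_{j+1}(\ell_{j+1})$. Moreover, $\langle\theta_i,Y_j(t)\rangle$ equals $0$ for $i<j$, equals $t$ for $i=j$, and has modulus at most $1$ for $i>j$. Hence

$$\|\nabla f(Y_j(t))+1-\kappa_jt\theta_j\|\le\tau_j:=\sum_{i>j}\kappa_i\|\theta_i\|. \tag{16}$$

Write the constant derivative of $Y_j$ as $\nu_j+\omega_j$. Each $\nu_i$ is orthogonal to all but at most three blocks, and $|\int\nu_j|\le2\varepsilon2^{-k}$ in block $k$. Since blocks have length at most $1$, it follows that $\sum\ell_j\|\omega_j\|=O(\varepsilon)$.

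Now let

$$X_j(t)=Y_j(t)+1-\kappa'_jt(\theta_j-\nu_j).$$

By (15), the function $X_j(t)-Y_j(t)$ takes values in $[0,1]$, and it equals $1$ wherever $Y_j(t)>0$. Thus $\operatorname{prox}_gX_j(t)=Y_j(t)$.

Put $t'=(1-\kappa'_j)t$, so that $\kappa_jt'=\kappa'_jt$. By (16), the point $(\mathrm{Id}+\nabla f)(Y_j(t'))$ lies within $\kappa'_jt\|\omega_j\|+\tau_j$ of $2Y_j(t)-X_j(t)$. Applying $\operatorname{prox}_f$ gives

$$\|r_{f,g}(X_j(t))+\kappa'_jt(\nu_j+\omega_j)\|\le\kappa'_jt\|\omega_j\|+\tau_j.$$

Consider the sequence of points $X_j(t)$ prescribed by the timetable. A step on segment $j$ contributes at most

$$(t-t^+)\big(\|\omega_j\|+\kappa_j\|\theta_j\|\big)+2\tau_j$$

to its defect. Leaving the segment contributes at most an additional

$$\varepsilon2^{-j}\ell_j(1+\|\omega_j\|)+\kappa_j\|\theta_j\|+\kappa_{j+1}\|\theta_{j+1}\|.$$

The decrements $t-t^+$ on segment $j$ sum to at most $\ell_j$. The terms $\tau_j$, summed over all steps, give $\sum_in_i\kappa_i\|\theta_i\|\le2\varepsilon$. The defect is therefore $O(\varepsilon)$.

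In the exact run from $X_0(\ell_0)$, the point $z_n-y^*$ thus stays within $O(\varepsilon)$ of the scheduled point of the polygon. For small $\varepsilon$, (9) completes the proof. □

## 5. RELATION TO ADMM

The change of variables in [1, Th. 9] carries our results over to ADMM. The self-duality of DR adds a criterion for the multipliers.

**Theorem 12.** *With parameters and vanishing errors as in Theorem 8, and with arbitrary $z_0$ and $u_0$, suppose that*

$$\begin{aligned}y_n&\in\operatorname{prox}^{A,\delta_n}_{\gamma f}(c-Bz_n-\gamma u_n)+a_n,\\z_{n+1}&\in\operatorname{prox}^{-B,\delta_{n+1}}_{\gamma g}\big(\gamma u_n-Bz_n+\lambda_n(Ay_n+Bz_n-c)\big)+b_{n+1},\\\gamma u_{n+1}&=\gamma u_n+\lambda_n(Ay_n+Bz_n-c)+B(z_{n+1}-z_n).\end{aligned}$$

*Then the results of Section 4 hold for this iteration, with $x_n=\gamma u_n-Bz_n+e$.*

*Furthermore, fix $f$ and $A$ with $f+\|A\cdot\|^2$ strongly convex, and consider all runs of all instances of Problem 1 with these data. Then*

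(a) *$(u_n)$ always converges strongly if and only if $(f^*\circ A^*,\mathrm{Id})$ is a Kadec-Klee pair;*

(b) *$(x_n)$ always converges strongly if and only if both $(f,A)$ and $(f^*\circ A^*,\mathrm{Id})$ are Kadec-Klee pairs.*

*Proof.* The substitution turns either iteration into the other. An arbitrary $z_0$ is accommodated by changing $\delta_0$ and $b_0$, which does not affect the hypotheses.

For (a), note that $F^*=f^*\circ A^*-\langle\cdot,d\rangle$. In the proof of Theorem 8, we have $q_n\in\partial F^*(-w_n)$ and $p^*\in\partial F^*(-u^*)$. By (13),

$$0\le F^*(-w_n)-F^*(-u^*)+\langle p^*,w_n-u^*\rangle\le\langle q_n-p^*,u^*-w_n\rangle\to0.$$

So $(-w_n)$ is a weakly convergent minimizing sequence of $F^*-\langle p^*,\cdot\rangle$. Since $u_n-w_n\to0$, the condition is sufficient.

Suppose that the condition fails, and take $d=e=0$. For some $p$, the function $F^*-\langle p,\cdot\rangle$ has a minimizing sequence converging weakly, but not strongly, to a minimizer $-u$. Then $-u\in\partial F(p)$. By Lemma 5, the point $y^*=\operatorname{prox}^{A,0}_{\gamma f}(p-\gamma u)$ satisfies $Ay^*=p$, and its optimality condition reads $-A^*u\in\partial f(y^*)$.

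Define $P$ by (7), and put $\hat P=P^*(-\cdot)$. Then

$$\hat P(\gamma w)=\gamma\big(F^*(-u-w)-F^*(-u)+\langle p,w\rangle\big),$$

so Lemma 7 applies to $(\hat P,0)$. Let $h$ and $x'_0$ be the function and the point that it provides. Take $B=-\mathrm{Id}$ and

$$g=h^*(\cdot-p)/\gamma+\langle u,\cdot\rangle.$$

Since $h^*\ge0=h^*(0)$, this is an instance of Problem 1 with solution $(y^*,p)$ and multiplier $u$, and $Q=h^*$ in (7).

Moreau's decomposition gives $r_{P,h^*}=r_{\hat P,h}$. In the exact run from $p+\gamma u+x'_0$, it also gives

$$\gamma(u_n-u)=\operatorname{prox}_h(x_n-p-\gamma u).$$

By (8) and Lemma 7, $(u_n)$ has no strong cluster point. This proves (a).

Finally, (12) and (5) show that $(x_n)$ converges strongly if and only if both $(u_n)$ and $(y_n)$ do. Part (b) thus follows from (a) and Corollary 10. □

## 6. CONCLUSION

For convex problems with a solution and a multiplier, the Kadec-Klee property replaces both strong convexity and finite dimension in the convergence theorem for generalized DR and ADMM. It holds exactly when strong convergence of the primal iterates survives small solution-preserving perturbations and small subproblem errors. An individual problem without the property may still converge strongly, for example through symmetry, and we have not characterized those cases. Theorem 9 shows that the convergence is unstable in all of them.
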